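# A SHORT PROOF OF THE SIGMOID MATCHING THEOREM FOR FIRST ORDER DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Luzardo, Chassiakos and Rumbos proved that $n$ logistic neurons with a common nonzero weight can match an arbitrary value and $n-1$ derivatives at a point, in exactly one way, if and only if their biases are distinct. We derive this theorem in a few lines from one identity: the product of two such neurons with distinct biases is a linear combination of the two. The identity also gives the intended application. A scalar $C^1$ system with finitely many equilibria in a compact interval is topologically equivalent there to a sequence of neural systems, which approximate each trajectory uniformly in time while the trajectories stay in the interval.

## 1. Introduction

Neural networks (NNs) with one hidden layer approximate continuous maps on compact sets (Cybenko [2], Funahashi [3], Hornik et al [6]), and recurrent NNs approximate trajectories over bounded times (Funahashi and Nakamura [4]). Luzardo, Chassiakos and Rumbos [8] asked for a *representation* of a dynamical system: a neural system with the same orbit structure, whose trajectories stay close to the original ones for as long as they remain in a given compact set. More recently, Pacifico et al [10] have combined approximation of vector fields with exactly prescribed equilibria, without excluding additional ones.

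The main theorem of [8], its Theorem 3.2, says that a NN can match a function and its derivatives at a point. We know of two routes to it. The proof in [8] takes a formula for all derivatives of the sigmoid from Minai and Williams [9], factors the matching matrix into three matrices, and applies the Vandermonde criterion. An induction on the form of the derivatives can replace the formula, but the other steps remain. The second route turns the NN into a rational function by an exponential change of variable, as described by Huybrechs and Trefethen [7]. One then transfers the matching conditions, clears denominators, counts the roots of the numerator and examines the poles. This is classical interpolation with prescribed poles (Walsh [12], Gasca et al [5], Carstensen and Mühlbach [1]).

The proof given here computes no higher derivative or determinant, changes no variable and counts no roots. It observes that multiplying a NN by a new neuron minus a constant gives again a NN, so that each new neuron can raise the order of a zero by one. The ingredients are old. The product identity is the two-term partial fraction formula, also familiar for Fermi functions. The resulting basis is Newton's, whose rational version is classical [12]. Our contribution is to use them directly on the neurons.

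The main proof, that of Theorem 3.2 below, is independent of everything else in this paper. The remaining material recovers the static approximation theorem of [8] and gives a precise form of its conclusion on representation. Beyond calculus and the basic theory of scalar differential equations, that material uses only the Stone–Weierstrass theorem: for compact $K$, a subalgebra of $C(K,\mathbb R)$ that contains the constants and separates points is dense.

## 2. Comparison of Scalar Flows

Let $f,g:\mathbb R\to\mathbb R$ be $C^1$, and consider

$$\dot x=f(x),\qquad \dot z=g(z),\qquad x(0)=z(0)=x_0. \tag{1}$$

Fix $I=[a,b]$ with $a<b$, and assume that $f$ has finitely many zeros in $I$. For $x_0\in I$, let $d(x_0)$ be the supremum of $|x(t)-z(t)|$ over all $t\ge0$ such that both trajectories remain in $I$ during $[0,t]$. Put $M=\max_I|f|$. For $\rho>0$, let $I_\rho$ consist of the points of $I$ at distance at least $\rho$ from every zero of $f$ in $I$.

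**Proposition 2.1.** Suppose that $\operatorname{sgn}g=\operatorname{sgn}f$ on $I$. Then the two systems have the same oriented orbits in $I$, so the identity is a topological equivalence. Moreover, $d=0$ at the equilibria, and

$$d(x_0)\le\rho+2M\int_{I_\rho}\left|\frac1f-\frac1g\right|\qquad(x_0\in I_\rho). \tag{2}$$

**Proof.** The orbits in $I$ are the zeros and the components of their complement, oriented by the sign of the field. So only (2) needs proof. Call the integral $D$, and assume by symmetry that $f(x_0)>0$.

Let $q$ be the right endpoint of the component of $I_\rho$ containing $x_0$. Either $q=b$ or $q+\rho$ is an equilibrium. While in $I$, both trajectories therefore increase and do not exceed $q+\rho$. With $u=\min(x(t),q)$ and $v=\min(z(t),q)$, this gives $|x(t)-z(t)|\le\rho+|u-v|$.

The travel times $T_f(s)=\int_{x_0}^s1/f$ and $T_g(s)=\int_{x_0}^s1/g$ differ by at most $D$ on $[x_0,q]$. Hence so do

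$$T_f(u)=\min(t,T_f(q))\quad\text{and}\quad T_g(v)=\min(t,T_g(q)).$$

Thus $|T_f(u)-T_f(v)|\le2D$. Since $T_f'\ge1/M$, we get $|u-v|\le2MD$. □

**Remark 1.** We use signs in place of Proposition 2.1 of [8], which infers equivalence from $C^1$ closeness and the vanishing of the same derivatives at a degenerate equilibrium. Those hypotheses do not suffice. For $f=x^2$ and $g=x^2(x^2-\eta^2)/(x^2+\eta^2)$ with $\eta>0$, we have $g(0)=g'(0)=0$, $|g-f|\le2\eta^2$ and $|g'-f'|\le2\eta$. Yet $g$ has three zeros.

## 3. Matching and representation by neural networks

A first order dynamical neural network is a system

$$\dot x=N(x)=\sum_{i=1}^n c_i\,\sigma(w_ix+\theta_i),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

Theorems 3.1 and 3.2 are numbered as in [8]. The first is included for completeness. Its proof uses the standard density of exponentials (see Pinkus [11] for background), and we claim no novelty for it.

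**Theorem 3.1.** Let $K\subset\mathbb R^p$ be compact and $m\ge0$ an integer. The linear combinations of the functions $\sigma^{(m)}(v\cdot x+\theta)$, with $v\in\mathbb R^p$ and $\theta\in\mathbb R$, are dense in $C(K)$.

**Proof.** Differentiating the series $\sigma(z)=e^z-e^{2z}+\cdots$, valid for $z<0$, gives $\sigma^{(m)}(z)=e^z+O(e^{2z})$ as $z\to-\infty$. Hence $e^{-\theta}\sigma^{(m)}(v\cdot x+\theta)\to e^{v\cdot x}$ uniformly on $K$ as $\theta\to-\infty$. These exponentials span an algebra that contains the constants and separates points, so Stone–Weierstrass applies. □

We now come to the main theorem.

**Theorem 3.2.** Let $w\ne0$, $\bar x\in\mathbb R$, and $y_i(x)=\sigma(wx+\theta_i)$ for $i=1,\dots,n$. Let $\Gamma$ be the matrix whose $i$-th column is

$$\bigl(y_i(\bar x),\,y_i'(\bar x),\,\dots,\,y_i^{(n-1)}(\bar x)\bigr)^T.$$

For any $F\in\mathbb R^n$, in particular for $F=(f(\bar x),\dots,f^{(n-1)}(\bar x))^T$ with $f\in C^n$, the system $\Gamma C=F$ has a unique solution if and only if the biases $\theta_i$ are distinct.

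**Proof.** Equal biases give equal columns. Suppose that the biases are distinct, and put $a_i=e^{-\theta_i}$. From $1/y_i=1+a_ie^{-wx}$ we get $a_i/y_k-a_k/y_i=a_i-a_k$, that is,

$$y_iy_k=\frac{a_iy_i-a_ky_k}{a_i-a_k}\qquad(i\ne k). \tag{3}$$

Define

$$B_1=y_1,\qquad B_k=\bigl(y_k-y_k(\bar x)\bigr)B_{k-1}\quad(k=2,\dots,n). \tag{4}$$

By (3) and induction, $B_k$ is a linear combination of $y_1,\dots,y_k$. So the vector $(B_k(\bar x),\dots,B_k^{(n-1)}(\bar x))^T$ lies in the column space of $\Gamma$. Since $y_1$ and the $y_i'$ never vanish, $B_k$ vanishes at $\bar x$ to order exactly $k-1$, and the first nonzero entry of this vector is the $k$-th. These $n$ vectors are therefore independent, and $\Gamma$ is invertible. □

**Remark 1.** Derivatives are taken with respect to $x$. Using the entries $\sigma^{(j)}(w\bar x+\theta_i)$ instead only divides the rows by powers of $w$, so the theorem covers both readings of the notation in [8].

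**Remark 2.** The same proof matches data at several points. Given nodes $x_1,\dots,x_n$, possibly repeated, put $\lambda_l(u)=u^{(j)}(x_l)$, where $j$ counts the earlier occurrences of $x_l$ in the list. Replace $\bar x$ by $x_{k-1}$ in (4). The zeros of $B_k$, with multiplicity, are then exactly $x_1,\dots,x_{k-1}$. Hence $\lambda_l(B_k)=0$ for $l<k$, and $\lambda_k(B_k)\ne0$. For distinct biases, a unique $N=\sum c_iy_i$ thus has prescribed values $\lambda_1(N),\dots,\lambda_n(N)$.

Identity (3) also yields representation. Fix $w\neq0$, and let $V$ be the space of all NNs whose weights $w_i$ equal $w$.

**Proposition 3.1.** Let $y_1,\dots,y_n$ have weight $w$ and distinct biases, let $x_1,\dots,x_n\in I$, and put

$$P=\prod_{i=1}^n\bigl(y_i-y_i(x_i)\bigr)\qquad(P=1\text{ if }n=0).$$

For every $h\in C(I)$ and $\delta>0$ there is $H\in V$ with $|H-h|<\delta$ on $I$ and $PH\in V$.

**Proof.** By (3), $V$ contains the product of any two of its neurons with distinct biases. Letting one bias tend to the other shows that the closure of $V$ in $C(I)$ also contains their squares, so this closure is an algebra. It separates points, and it contains $1$ (let a bias tend to $+\infty$). By Stone–Weierstrass, some $H\in V$ satisfies $|H-h|<\delta$ on $I$.

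Moving the biases of $H$ slightly, we may assume that they avoid $\theta_1,\dots,\theta_n$. Now multiply $H$ by the factors of $P$ one at a time. By (3), each step stays in $V$ and introduces only the bias of that factor. □

**Theorem 3.3.** Let $f\in C^1(\mathbb R)$ have finitely many zeros in $I$, and let $\varepsilon>0$.

(a) There is $N\in V$ such that the systems (1) with $g=N$ have the same oriented orbits in $I$, and $d<\varepsilon$ on $I_\varepsilon$ and at the equilibria. In particular, letting $\varepsilon\to0$ gives one sequence of equivalent neural systems along which $d(x_0)\to0$ for every $x_0\in I$.

(b) Suppose also that, for some $r\geq1$, $f\in C^{2r}$ and each zero of $f$ in $I$ has order at most $r$. Then $N$ can be chosen so that, in addition, $d<\varepsilon$ on all of $I$.

**Proof.** (a) As nodes of $P$, list once each interior zero where $f$ changes sign, and twice every other zero in $I$. Then $\operatorname{sgn}f=\kappa\operatorname{sgn}P$ on $I$ for a constant $\kappa=\pm1$. Put $\rho=\varepsilon/2$, choose $\eta>0$ with $|f|,|P|\ge\eta$ on $I_\rho$, and set

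$$h=\kappa\,\frac{\max(|f|,\eta)}{\max(|P|,\eta)}.$$

This continuous function has sign $\kappa$ throughout $I$, and $Ph=f$ on $I_\rho$. Take $N=PH$ from Proposition 3.1. For small $\delta$, $H$ has sign $\kappa$, so $\operatorname{sgn}N=\operatorname{sgn}f$ on $I$. As $\delta\to0$, $1/N\to1/f$ uniformly on $I_\rho\supset I_\varepsilon$. Proposition 2.1 gives the assertion.

(b) List each zero of order $m$ exactly $2m$ times. By Remark 2, some $A\in V$ matches $f$ at these nodes (take $A=0$ if there are none). By Taylor's theorem, $h=(f-A)/P$ and $P/f^2$ extend continuously to $I$. In particular, $|P|\le Lf^2$ for some constant $L$. With $H$ from Proposition 3.1, the network $N=A+PH$ satisfies

$$|N-f|=|P|\,|H-h|\le\delta Lf^2.$$

If $\delta LM\le1/2$, then $|N-f|\le|f|/2$. So the signs agree, and $|1/f-1/N|\le2\delta L$ off the zeros. Letting $\rho\to0$ in (2) gives $d\le4\delta LM(b-a)$ on $I$, which is less than $\varepsilon$ for small $\delta$. □

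**Remark 3.** Uniformity over all initial conditions does need an extra hypothesis. Take the $C^2$ field $f=x^2/(1+|x|^{1/2})$ on $I=[-1,1]$. Suppose that a real analytic $g$, such as a NN with arbitrary weights, gave $d\le1/4$ on $I$.

The $f$-trajectories starting in $(0,1/2]$ reach $1$, so $g$ has no zero there, and starting at $1/2$ shows that $g$ is positive there. The $f$-trajectory of $0$ is constant, which then forces $g(0)=0$. When the $g$-trajectory from $x_0\in(0,1/2)$ reaches $1/2$, the $f$-trajectory lies in $[1/4,3/4]$. Hence the difference of the travel times to $1/2$,

$$\int_{x_0}^{1/2}\Bigl(\xi^{-2}+\xi^{-3/2}-\frac1{g(\xi)}\Bigr)d\xi,$$

is at most $\int_{1/4}^{3/4}1/f$ in absolute value. But the Laurent series of $1/g$ cannot cancel $\xi^{-3/2}$. The integrand is thus asymptotic at $0$ to $c\,\xi^{-\alpha}$ with $c\ne0$ and $\alpha\ge3/2$. The integral is unbounded as $x_0\to0$, a contradiction.

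## 4. An exact example

The system simulated in [8] with twelve neurons is

$$\dot x=\frac{1+3x-4x^3}{10}=\frac{(1-x)(1+2x)^2}{10}.$$

Take $w=\log4$ and $\theta_i=-\log i$, so that $y_i=1/(1+i\,4^{-x})$ for $i=1,\dots,4$. With the nodes $-\tfrac12,-\tfrac12,1$, the construction in Remark 2 gives

$$B_4=y_1\left(y_2-\tfrac15\right)\left(y_3-\tfrac17\right)\left(y_4-\tfrac12\right).$$

Expanding by (3),

$$N=-\tfrac{70}{3}B_4=15y_1-150y_2+343y_3-216y_4.$$

The product form shows that $N$ has a double zero at $-1/2$, a simple zero at $1$, and the sign of $1-x$ elsewhere. Four neurons thus reproduce the oriented orbits exactly on the whole real line. This network does not reproduce the speeds. Theorem 3.3(b), with $r=2$, supplies networks that also approximate all trajectories in $[-1.5,1.5]$, uniformly in time and in the initial condition.

## 5. Conclusions

The matching theorem of [8] follows at full strength from the product identity (3) and the recursion (4). The same identity lets a network be written in factored form, so that its zeros and signs can be prescribed. This gives the representation of scalar systems with finitely many equilibria in a compact interval, in the sense of Theorem 3.3. The argument uses the logistic function and a common weight, and it does not address the representation of higher order systems.
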